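# A SHORT PROOF OF THE OPTIMAL MATCHING RATE FOR GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of $n\geqslant 2$ independent points drawn from the standard Gaussian measure $\mu$ on $\mathbb{R}^2$. We give a short, self-contained proof that $\mathbb{E}(\mathrm{W}_2^2(\mu_n,\mu))$ is of order $\frac{(\log n)^2}{n}$. This contains the two-sided estimate of M. Ledoux, together with the improvement of its lower bound due to M. Talagrand. The upper bound follows from the Föllmer coupling and Jensen's inequality, with no truncation of the sample. The lower bound follows from the formulas of Taylor and Plancherel, without the Ajtai–Komlós–Tusnády theorem.

*Key words and phrases:* optimal matching, Gaussian sample, relative entropy, Föllmer process, Plancherel formula.

## §1. Introduction

The random matching problem asks how cheaply two independent samples of size $n$ can be paired, or, in a closely related form, how cheaply one sample can be transported onto its common law. For the quadratic cost, the relevant quantity is the Kantorovich distance

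$$\mathrm{W}_2(\nu,\mu)=\inf\bigg(\int_{\mathbb{R}^d\times\mathbb{R}^d}|x-y|^2\,d\pi(x,y)\bigg)^{1/2},$$

where $\pi$ ranges over the couplings of the probability measures $\mu$ and $\nu$. Given independent $X_1,\dots,X_n$ with law $\mu$ and their empirical measure $\mu_n=\frac1n\sum_{j=1}^n\delta_{X_j}$, one looks for the order in $n$ of $\mathbb{E}(\mathrm{W}_2^2(\mu_n,\mu))$.

For the uniform measure on $[0,1]^2$ this order is $\frac{\log n}{n}$, by the theorem of Ajtai, Komlós and Tusnády [1]. L. Ambrosio, F. Stra and D. Trevisan [2] found the exact constant by a PDE method, which makes rigorous a linearization proposed in [5]. A Fourier analytic proof of the theorem of [1] is given in [3].

For the standard Gaussian measure on $\mathbb{R}^2$, M. Ledoux [8, Theorem 1] proved that, for $n\geqslant2$,

$$\frac1C\,\frac{\log n}{n}\leqslant \mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant C\,\frac{(\log n)^2}{n}. \tag{1}$$

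His upper bound adapts the method of [2]. The sample is truncated to a ball, smoothed by the Mehler kernel and recentered. The distance is then bounded by a dual Sobolev norm, the resulting trace is estimated in two time regimes, and the smoothing time is optimized. His lower bound is imported from [1]. M. Talagrand [15] then showed, by a scaling argument, that the right-hand side of (1) is the true order. A PDE proof of this fact appears in [9] and in [10, Section 7]. The asymptotic constant, which is not considered here, is studied in [4].

The aim of this note is a short proof of (1), directly in its sharp form.

**Theorem 1.** *Let $\mu$ be the standard Gaussian measure on $\mathbb{R}^2$, and let $\mu_n$ be the empirical measure of $n$ independent random variables with law $\mu$. There is a numerical constant $C>0$ such that, for all $n\geqslant 2$,*

$$\frac1C\,\frac{(\log n)^2}{n}\leqslant \mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant C\,\frac{(\log n)^2}{n}.$$

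Since $\log n\geqslant\log2$, this implies (1). The upper bound will come from the inequality

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant 4\int_0^1\!\!\int_0^1\log\Big(1+\frac1{nuv}\Big)\,du\,dv, \tag{2}$$

in which $u$ records the position of a sample point and $v$ a scale. Each variable produces one logarithm. The gain over the Sobolev approach comes from working with entropy, which grows only logarithmically in the density. Remote points and very small scales therefore need no separate treatment.

The two ingredients of (2) are known. The first is the coupling of H. Föllmer [6], from which J. Lehec [11] derived Talagrand's transportation inequality [14]. Using the martingale property of its drift gives a stronger bound, as observed by D. Mikulincer: Proposition 2 below is a reformulation, for discrete measures, of [12, (16) and (24)]. The second is the use of Jensen's inequality familiar from the soft covering lemma of information theory (see [7, 16]). I have not found these two arguments combined in the literature on matching.

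The lower bound follows the linearization principle of [5, 2]. It shares with [3] the use of Fourier modes and of a fourth moment, and with [8, 10] the attention to a disc of radius of order $\sqrt{\log n}$. The simplification is to test the optimal coupling against deterministic weighted waves, one at a time, and only up to frequency $n^{1/10}$. This range already carries a fixed fraction of the cost, and in it the crudest bound on the Taylor remainder is sufficient. No dual potential has to be constructed, and no Lipschitz approximation is needed.

Section 2 bounds the Kantorovich distance by an integral of entropies, and Section 3 deduces the upper bound. Section 4 proves the lower bound. The only outside tools are textbook ones: Itô's formula, Girsanov's theorem and Plancherel's formula.

## §2. A transportation bound

In this section and the next, $\mu$ is the standard Gaussian measure on $\mathbb{R}^d$, $d\geqslant1$, and $\gamma_t$ is the centered Gaussian measure with covariance $t\,\mathrm{Id}$. For $0\leqslant t<1$ and $x,z\in\mathbb{R}^d$, set

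$$q_t(x,z)=\frac1{(1-t)^{d/2}}\exp\bigg(\frac{|x|^2}{2}-\frac{|z-x|^2}{2(1-t)}\bigg).$$

This is the Mehler kernel, up to a change of variables. It is clear from the formula that $(\partial_t+\frac12\Delta_z)q_t=0$, that $q_0(x,0)=1$, and that

$$\int_{\mathbb{R}^d}q_t(x,z)\,d\mu(x)=1,\qquad q_t(x,z)\leqslant\frac{e^{|x|^2/2}}{(1-t)^{d/2}}. \tag{3}$$

Moreover, completing the square shows that, for $G$ with law $\mu$,

$$q_t(x,z)\,d\gamma_t(z)\quad\text{is the law of}\quad tx+\sqrt{t(1-t)}\,G. \tag{4}$$

Given a finitely supported probability measure $\nu$, define

$$h_t(z)=\int_{\mathbb{R}^d}q_t(x,z)\,d\nu(x),\qquad \mathrm{H}_t(\nu)=\int_{\mathbb{R}^d}h_t\log h_t\,d\gamma_t .$$

By (4), $h_t\,d\gamma_t$ is a probability measure, and $\mathrm{H}_t(\nu)\geqslant0$ is its relative entropy with respect to $\gamma_t$.

**Proposition 2.** *For every finitely supported probability measure $\nu$ on $\mathbb{R}^d$,*

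$$\mathrm{W}_2^2(\nu,\mu)\leqslant4\int_0^1\mathrm{H}_t(\nu)\,dt.$$

**Proof.** Fix $0<T<1$, and let $(Z_t)_{0\leqslant t\leqslant T}$ be a standard Brownian motion in $\mathbb{R}^d$ under a probability $\mathbb{Q}$. On $[0,T]\times\mathbb{R}^d$, the positive function $h$ solves $(\partial_t+\frac12\Delta)h=0$ and has bounded derivatives of all orders. Set

$$M_t=h_t(Z_t),\qquad u_t=\nabla\log h_t(Z_t).$$

By Itô's formula, $M_t$ and $M_tu_t=\nabla h_t(Z_t)$ are bounded $\mathbb{Q}$-martingales, with $M_0=1$ and $dM_t=M_t\,u_t\cdot dZ_t$.

We now work under the probability $d\mathbb{P}=M_T\,d\mathbb{Q}$. Then $Z_t$ has law $h_t\,d\gamma_t$, and $(u_t)$ is a martingale because $(M_tu_t)$ is one under $\mathbb{Q}$. It is bounded in $\mathrm{L}^2$, since $\nabla_zq_t=\frac{x-z}{1-t}\,q_t$ gives $|u_t|\leqslant(|Z_t|+\max_{x\in\operatorname{supp}\nu}|x|)/(1-T)$. By Girsanov's theorem [13, Chapter VIII],

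$$B_t=Z_t-\int_0^tu_s\,ds$$

is a standard Brownian motion under $\mathbb{P}$, and Itô's formula gives $\log M_t=\int_0^tu_s\cdot dB_s+\frac12\int_0^t|u_s|^2ds$. Taking expectations,

$$\mathrm{H}_t(\nu)=\mathbb{E}(\log M_t)=\frac12\int_0^t\mathbb{E}\big(|u_s|^2\big)\,ds .$$

The martingale property gives $\mathbb{E}(u_s\cdot u_t)=\mathbb{E}(|u_s|^2)$ for $s\leqslant t$. Hence

$$\mathbb{E}\big(|Z_T-B_T|^2\big)=2\int_0^T\!\!\int_0^t\mathbb{E}(u_s\cdot u_t)\,ds\,dt=4\int_0^T\mathrm{H}_t(\nu)\,dt .$$

By (4), the pair $(Z_T,B_T)$ couples the laws of $TY+\sqrt{T(1-T)}\,G$ and $\sqrt T\,G$, where $Y$ has law $\nu$ and is independent of $G$. As $T\to1$, these laws converge in $\mathrm{W}_2$ to $\nu$ and $\mu$ respectively, and the claim follows. $\square$

## §3. Application to the matching problem: the upper bound

Let $X_1,\dots,X_n$ be independent with law $\mu$. From now on, $\mathbb{E}$ denotes expectation with respect to this sample.

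**Proposition 3.** *For all $d\geqslant1$ and $n\geqslant1$,*

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant4\int_0^1\mathbb{E}\bigg(\log\Big(1+\frac{e^{|X_1|^2/2}}{n\,v^{d/2}}\Big)\bigg)dv. \tag{5}$$

**Proof.** For $\nu=\mu_n$ we have $h_t(z)=\frac1n\sum_{j=1}^nq_t(X_j,z)$. By Jensen's inequality and (3),

$$\mathbb{E}\big(\log h_t(z)\,\big|\,X_1\big)\leqslant\log\frac{q_t(X_1,z)+n-1}{n}\leqslant\log\Big(1+\frac{e^{|X_1|^2/2}}{n(1-t)^{d/2}}\Big).$$

Call the right-hand side $\ell_t(X_1)$, and note that it does not depend on $z$. Since the $X_j$ are exchangeable,

$$\mathbb{E}\big(h_t(z)\log h_t(z)\big)=\mathbb{E}\big(q_t(X_1,z)\log h_t(z)\big)\leqslant\mathbb{E}\big(q_t(X_1,z)\,\ell_t(X_1)\big).$$

Integrate in $d\gamma_t(z)$, which is legitimate because $h_t\log h_t\geqslant-1/e$. By (4), we obtain $\mathbb{E}(\mathrm{H}_t(\mu_n))\leqslant\mathbb{E}(\ell_t(X_1))$. Proposition 2 and the substitution $v=1-t$ give (5). $\square$

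**Proof of the upper bound in Theorem 1.** When $d=2$, the variable $e^{-|X_1|^2/2}$ is uniform on $(0,1)$, so that (5) is exactly (2). For $0<\theta<1$ and $a\geqslant0$, we have $\theta\log(1+a)\leqslant\log(1+a^\theta)\leqslant a^\theta$. Therefore

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant\frac4\theta\int_0^1\!\!\int_0^1\frac{du\,dv}{(nuv)^\theta}=\frac{4}{\theta(1-\theta)^2\,n^\theta}.$$

For $n\geqslant2$, the value $\theta=1-\frac1{2\log n}$ lies in $(\frac14,1)$ and yields

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant64\sqrt e\;\frac{(\log n)^2}{n}. \tag{6}$$

This is the desired bound. $\square$

**Remark.** When $d\geqslant3$, the integral $c_d=\int_0^\infty\log(1+v^{-d/2})\,dv$ is finite. Extending the integral in (5) to $(0,\infty)$ and rescaling,

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\leqslant\frac{4c_d}{n^{2/d}}\,\mathbb{E}\big(e^{|X_1|^2/d}\big)=\frac{4c_d}{(1-2/d)^{d/2}}\cdot\frac1{n^{2/d}} .$$

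This removes the extra logarithm from [8, (42)] and recovers the upper bound of [10, Theorem 1] for the quadratic cost.

## §4. The lower bound

Here $d=2$, and $\rho(x)=\frac1{2\pi}e^{-|x|^2/2}$ is the density of $\mu$. Fix a smooth function $\chi:\mathbb{R}^2\to[0,1]$, supported in the unit disc and not identically zero. The letters $c,C,C_0$ denote positive constants depending only on $\chi$, and $c,C$ may change from one occurrence to the next.

For $R\geqslant1$ and $\xi\in\mathbb{R}^2$, consider the weighted waves

$$f_\xi(x)=w(x)\,e^{i\xi\cdot x},\qquad w(x)=\chi(x/R)\,e^{|x|^2/4}.$$

The weight is chosen so that $w^2\rho$ is essentially constant on a disc of radius comparable to $R$. Since $w$ vanishes for $|x|\geqslant R$, differentiation gives

$$|\nabla^kw(x)|\leqslant CR^k\,e^{|x|^2/4},\qquad k=0,1,2. \tag{7}$$

In particular, the Hessian of $f_\xi$ is bounded by $Ce^{R^2/4}|\xi|^2$ whenever $|\xi|\geqslant R$.

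The first step is deterministic. Write $a_+=\max(a,0)$.

**Proposition 4.** *Let $R\geqslant1$, and let $\nu$ be a probability measure on $\mathbb{R}^2$ with a finite second moment. Set $W=\mathrm{W}_2(\nu,\mu)$ and $S(\xi)=\int f_\xi\,d\nu-\int f_\xi\,d\mu$. Then*

$$\int_{\{|\xi|\geqslant R\}}\Big(|S(\xi)|-C_0\,e^{R^2/4}|\xi|^2\,W^2\Big)_+^2\,\frac{d\xi}{|\xi|^2}\leqslant C\,W^2. \tag{8}$$

**Proof.** Let $\pi$ be an optimal coupling, with first marginal $\mu$ and second marginal $\nu$. Let $D(x)$ be the conditional mean of $y-x$ given $x$ under $\pi$, so that $\int|D|^2d\mu\leqslant W^2$. Apply Taylor's formula in $S(\xi)=\int[f_\xi(y)-f_\xi(x)]\,d\pi(x,y)$. For $|\xi|\geqslant R$, it gives

$$|S(\xi)|\leqslant|L(\xi)|+C_0\,e^{R^2/4}|\xi|^2\,W^2,\qquad\text{where}\quad L(\xi)=\int_{\mathbb{R}^2}\nabla f_\xi\cdot D\,d\mu .$$

With the notation $\widehat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$,

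$$L(\xi)=i\xi\cdot\widehat a(\xi)+\widehat b(\xi),\qquad a=\rho\,wD,\quad b=\rho\,\nabla w\cdot D.$$

The functions $a$ and $b$ have compact support, and by (7) they satisfy $|a|^2+R^{-2}|b|^2\leqslant C\rho\,|D|^2$. Plancherel's formula then yields

$$\int_{\{|\xi|\geqslant R\}}\frac{|L(\xi)|^2}{|\xi|^2}\,d\xi\leqslant2\int_{\mathbb{R}^2}\big(|\widehat a|^2+R^{-2}|\widehat b|^2\big)\,d\xi\leqslant C\int_{\mathbb{R}^2}|D|^2d\mu\leqslant CW^2,$$

and (8) follows. $\square$

**Proof of the lower bound in Theorem 1.** Since $\mu_n\neq\mu$, the expected cost is positive for each $n$. We may thus assume that $n$ is larger than a numerical constant. Take $\nu=\mu_n$ and $R=\sqrt{\log n}$, so that $e^{R^2/4}=n^{1/4}$.

Fix $\xi$. Then $S(\xi)$ is the average of the independent, identically distributed and centered variables $\eta_j=f_\xi(X_j)-\int f_\xi\,d\mu$, which satisfy $|\eta_j|\leqslant2n^{1/4}$. We have

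$$\int_{\mathbb{R}^2}|f_\xi|^2d\mu=\frac{R^2}{2\pi}\int_{\mathbb{R}^2}\chi^2\,dx,\qquad\bigg|\int_{\mathbb{R}^2}f_\xi\,d\mu\bigg|\leqslant\int_{\mathbb{R}^2}e^{|x|^2/4}d\mu=2 .$$

Hence $\sigma^2=\mathbb{E}(|\eta_1|^2)\geqslant c\log n$ for large $n$, uniformly in $\xi$. Expanding the moments,

$$\mathbb{E}\big(|S(\xi)|^2\big)=\frac{\sigma^2}n,\qquad\mathbb{E}\big(|S(\xi)|^4\big)\leqslant\frac{3\sigma^4}{n^2}+\frac{4\sqrt n\,\sigma^2}{n^3}\leqslant\frac{4\sigma^4}{n^2}.$$

Hölder's inequality now gives

$$\mathbb{E}\big(|S(\xi)|\big)\geqslant\frac{\big[\mathbb{E}(|S(\xi)|^2)\big]^{3/2}}{\big[\mathbb{E}(|S(\xi)|^4)\big]^{1/2}}\geqslant\frac{\sigma}{2\sqrt n}\geqslant c\,\sqrt{\frac{\log n}{n}}. \tag{9}$$

On the other hand, for $|\xi|\leqslant n^{1/10}$, the upper bound (6) shows that

$$C_0\,e^{R^2/4}|\xi|^2\,\mathbb{E}(W^2)\leqslant C\,n^{-11/20}(\log n)^2 .$$

For large $n$, this is at most half of the right-hand side of (9).

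Restrict the integral in (8) to $R\leqslant|\xi|\leqslant n^{1/10}$ and take expectations. By Jensen's inequality for the convex function $a\mapsto a_+^2$, we conclude that

$$\mathbb{E}\big(\mathrm{W}_2^2(\mu_n,\mu)\big)\geqslant c\,\frac{\log n}{n}\int_{\{R\leqslant|\xi|\leqslant n^{1/10}\}}\frac{d\xi}{|\xi|^2}=2\pi c\,\frac{\log n}{n}\,\log\frac{n^{1/10}}{\sqrt{\log n}} .$$

The last logarithm is at least $\frac1{20}\log n$ for large $n$. This completes the proof of Theorem 1. $\square$
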